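# Long-memory reflected Krasnosel'skiĭ–Mann iteration with applications to monotone inclusion problems without cocoercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial and reflected Krasnosel'skiĭ–Mann iterations are applied to forward–backward and Davis–Yin operators under a cocoercivity assumption. We determine what can be achieved by evaluating these operators, with a fixed step size $\gamma$, when the forward term is only monotone and $L$-Lipschitz. For deterministic algorithms in an infinite-dimensional Hilbert space, the best worst-case residual after $N$ evaluations has exact order $N^{-a}$. Here $a=1-\frac2\pi\arctan(\gamma L)$ for forward–backward splitting, and $a=1-\frac4\pi\arctan(\gamma L/2)$ for Davis–Yin splitting with $\gamma L<2$. For Davis–Yin splitting with $\gamma L>2$, the worst-case residual does not tend to zero. The optimal order is attained by a restarted reflected iteration with a memory of fractional order, which converges strongly whenever a solution exists. Every scheme with finite memory and constant coefficients fails on a planar example. The rates come from a sharp complexity theorem for Lipschitz equations that become monotone after an unknown strongly monotone Lipschitz change of variables.

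**Keywords:** Reflected step; Krasnosel'skiĭ–Mann iteration; fractional memory; operator splitting; oracle complexity

**2020 MSC:** 47H05; 47J25; 47J26; 65K15; 90C60

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space. For $T:H\to H$, we write $F(T)$ for the set of fixed points and $R:=I-T$ for the residual.

Building on [2,3], Izuchukwu and Shehu [1] studied the inertial reflected Krasnosel'skiĭ–Mann iteration

$$z_n=2x_n-x_{n-1},\qquad y_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nTz_n. \tag{1}$$

They proved weak convergence for nonexpansive $T$ with a fixed point, under restrictions on $\theta$ and $\alpha_n$. Cortild and Peypouquet [4] give a unified analysis of such schemes. For nonexpansive mappings, the optimal residual after $N$ evaluations is of order $1/N$ [5,6], and suitably scheduled inertia attains it [7].

The main application in [1] is the inclusion $0\in Ax+Bx+Cx$, where $A$ and $B$ are maximal monotone and $C$ is cocoercive. There, $T$ is built from the forward–backward operator (when $B=0$) or the Davis–Yin operator [8],

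$$T_{\rm FB}=J_{\gamma A}(I-\gamma C),\qquad T_{\rm DY}=I-J_{\gamma B}+J_{\gamma A}(2J_{\gamma B}-I-\gamma CJ_{\gamma B}), \tag{2}$$

where $J_{\gamma A}=(I+\gamma A)^{-1}$.

Cocoercivity excludes bilinear saddle-point problems. The reflected step was introduced by Malitsky [9] to handle operators that are only monotone and Lipschitz, and splitting methods for this setting followed [10–12]. For two operators, the residual order $1/N$ is attainable [13]. All these methods alter the interior of the splitting step, and so they need separate access to $C$ and to the resolvents. Iteration (1) uses only values of $T$. This leads to the following question.

*Question:* Can a reflected iteration, or any other method that only evaluates an operator in (2), dispense with cocoercivity? If so, what is the best possible rate?

We answer this question through the following class.

**Definition 1.1.** Let $\varphi\in[0,\pi/2)$ and $\Lambda>0$. We write $T\in\mathcal K(\varphi,\Lambda)$ if $R=I-T$ is $\Lambda$-Lipschitz and there is $V:H\to H$ such that $V-I$ is $(\sin\varphi)$-Lipschitz and

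$$\langle Rx-Ry,Vx-Vy\rangle\ge0\qquad\forall x,y\in H. \tag{3}$$

Every strongly monotone Lipschitz mapping is, up to a positive factor, such a $V$ for some $\varphi$. Condition (3) is the monotonicity of pairs of Adly, Cojocaru and Le. The algorithms in [14,15] exploit it by using $V$ in warped resolvents. In our setting **$V$ is unknown**.

The case $\varphi=0$ is that of monotone Lipschitz equations, whose optimal rate is $1/N$ [16]. Known tractable extensions include $\rho$-cohypomonotone operators with $\rho\Lambda<1$ [17] and gradually expansive mappings [18]. The former satisfy (3) with $V=I+\rho R$. For $\varphi>0$, our class admits no uniform $\rho$. Indeed, it contains $R=te^{i(\pi/2+\varphi)}$ on $\mathbb C$ for every $t\in(0,\Lambda]$, and this operator requires $\rho\ge(\sin\varphi)/t$.

We use the notation

$$a=1-\frac{2\varphi}{\pi},\qquad k=\sin\varphi=\cos\frac{a\pi}2,\qquad \kappa=1-k,\qquad M=\frac1{\cos\varphi}.$$

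Our contributions are as follows. The upper bounds assume that a fixed point exists and that $\varphi$ and $\Lambda$ are known. The lower bounds concern deterministic algorithms in infinite dimension.

- We construct a strongly convergent reflected method for $\mathcal K(\varphi,\Lambda)$ with residual $O(N^{-a})$, and prove that this order is optimal (Theorems 3.3 and 5.3).
- We obtain the exact order for both operators in (2) when $C$ is only monotone and $L$-Lipschitz. Every step size is allowed for $T_{\rm FB}$. For $T_{\rm DY}$, a polynomial rate is possible if and only if $\gamma L<2$ (Theorems 4.2 and 5.3).
- We show that no scheme with finite memory and constant coefficients converges on all these problems, however small $\gamma L>0$ is (Theorem 5.4).
- We apply the method to the unmodified $m$-block ADMM and obtain the rate $O(N^{-2/m})$, assuming that its subproblems are solvable (Theorem 4.3).

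We know of no earlier convergence guarantee, for general monotone $A$, $B$ and monotone Lipschitz $C$, that uses only an operator in (2) with a fixed step size.

Section 2 derives the iteration from a dynamical system, and Section 3 proves its convergence. Section 4 contains the applications, Section 5 the lower bounds, and Section 6 some final remarks.

We use the following standard facts [19]. A continuous monotone mapping on $H$ is maximal monotone, so its zero set is closed and convex and its graph is sequentially weak–strong closed. A variational inequality with a strongly monotone Lipschitz mapping on a nonempty closed convex set has a unique solution. Every firmly nonexpansive mapping on $H$ is the resolvent of a maximal monotone operator.

The next lemma is a form of Browder's regularization argument [20].

**Lemma 1.2.** *Let $T\in\mathcal K(\varphi,\Lambda)$, $u\in H$, $\mu>0$, and $Gx=Rx+\mu(x-u)$.*

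(i) *$G$ has a unique zero $p_\mu$, and $\mu\|x-y\|\le M\|Gx-Gy\|$ for all $x,y$.*

(ii) *Suppose $F(T)\neq\emptyset$. Then $\|p_\mu-z\|\le M\|u-z\|$ for all $z\in F(T)$. As $\mu\downarrow0$, $p_\mu$ converges strongly to the unique $x^*\in F(T)$ with*

$$\langle x^*-u,Vz-Vx^*\rangle\ge0\qquad\forall z\in F(T). \tag{4}$$

*Proof.* Since $k<1$, $V$ is bijective, and $V^{-1}$ is strongly monotone and Lipschitz. By (3), $\Phi=RV^{-1}$ is monotone and Lipschitz. Hence $GV^{-1}=\Phi+\mu(V^{-1}-u)$ has a unique zero.

Put $h=x-y$ and $v=Vx-Vy$. From $\|v-h\|\le k\|h\|$ we get

$$2\langle h,v\rangle\ge\|v\|^2+\cos^2\varphi\,\|h\|^2\ge2\cos\varphi\,\|h\|\|v\|.$$

Since $\langle Gx-Gy,v\rangle\ge\mu\langle h,v\rangle$, (i) follows.

The bound in (ii) is (i) with $Gz=\mu(z-u)$. The set $V(F(T))=\Phi^{-1}(0)$ is closed and convex, and (4) is the variational inequality for $V^{-1}-u$ on this set. So $x^*$ exists and is unique. By (3), $\langle p_\mu-u,Vp_\mu-Vx^*\rangle\le0$. Therefore

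$$\kappa\|p_\mu-x^*\|^2\le\langle p_\mu-x^*,Vp_\mu-Vx^*\rangle\le\langle u-x^*,Vp_\mu-Vx^*\rangle .$$

The family $Vp_\mu$ is bounded, and $\Phi(Vp_\mu)=\mu(u-p_\mu)\to0$. Its weak cluster points as $\mu\downarrow0$ thus lie in $V(F(T))$. By (4), the right-hand side has nonpositive upper limit. ∎

## 2. Perspectives from dynamical systems

This section motivates the method and fixes its definition.

Iteration (1) discretizes a second-order differential equation [1, Section 2]. Near a fixed point, the slow modes of such an equation behave like those of $\dot x=-Rx$. They are unstable when $R$ has small eigenvalues in the open left half-plane, which $\mathcal K(\varphi,\Lambda)$ allows.

The fractional equation $D^ax=-\lambda x$ is asymptotically stable on the larger sector $|\arg\lambda|<\pi-a\pi/2=\pi/2+\varphi$ [21]. This suggests the tempered system

$$\Big(\frac{d}{dt}+\varepsilon\Big)^a(x-u)=-\alpha R(x+\dot x).$$

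Following Lubich [22], we replace the operator on the left by $(I-qZ)^a$, where $(Zx)_n=x_{n-1}$ and $q=1-\varepsilon$. Write

$$1-(1-t)^a=\sum_{j\ge1}g_jt^j,\qquad g_1=a,\qquad g_{j+1}=\frac{j-a}{j+1}\,g_j\ge0 .$$

Given an anchor $u$ and a starting point $w$, set $x_n=\bar x_n=w$ for $n\le0$. For $n\ge0$, define

$$\begin{cases}z_n=2x_n-x_{n-1},\\[2pt] y_n=(1-q)^au+\sum_{j\ge1}g_jq^jx_{n+1-j},\\[2pt] x_{n+1}=y_n+\alpha(Tz_n-z_n),\\[2pt] \bar x_{n+1}=q\bar x_n+(1-q)x_{n+1}.\end{cases} \tag{5}$$

As in (1), $T$ is evaluated once per step, at the reflected point. The one-step inertia is replaced by a convex combination $y_n$ of the anchor and all earlier iterates.

## 3. Main results

Fix $q\in[\frac12,1)$ and put $s=\sqrt q$. Let $X$ be the Hilbert space of sequences $f:\mathbb Z\to H$ with inner product

$$\langle f,g\rangle_X=\sum_n q^{-n}\langle f_n,g_n\rangle .$$

Let $\hat f(\omega)=\sum_n s^{-n}f_ne^{in\omega}$, with values in the complexification of $H$. The shift $Z$ has symbol $e^{i\omega}/s$. Define

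$$b(\omega)=|1-se^{i\omega}|\in[1-s,2],\qquad \|f\|_t^2=\frac1{2\pi}\int_{-\pi}^{\pi}b^t\,\|\hat f\|^2\,d\omega\quad(t\in\mathbb R).$$

Thus $\|\cdot\|_0$ is the norm of $X$. The operator $P=(I-qZ)^a$ has symbol $(1-se^{i\omega})^a$, of modulus $b^a$. The symbol of $\Delta=I-Z$ has modulus $b/s$.

Part (ii) of the next lemma is a multiplier inequality in the spirit of Zames and Falb [23]. See [24] for the use of such inequalities in optimization.

**Lemma 3.1.** *Let $f,e\in X$.*

(i) $\langle Pf,f\rangle_X-k\|f\|_a^2\ge\frac\kappa2\big(\|f\|_{a+1}^2+(1-q)\|f\|_{a-1}^2\big)$.

(ii) *If $\|e_i-e_j\|\le k\|f_i-f_j\|$ for all $i,j$, then $\|e\|_a\le k\|f\|_a$.*

*Proof.* (i) Since $t\cot t$ decreases on $(0,\pi/2)$, the ratio $(1-\cos a\vartheta)/(1-\cos\vartheta)$ is nondecreasing on $(0,\pi/2]$. Its value at $\pi/2$ is $\kappa$. Hence $\cos a\vartheta-k\ge\kappa\cos\vartheta$ on $[0,\pi/2]$.

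Take $\vartheta=|\arg(1-se^{i\omega})|$. Then $b\cos\vartheta=1-s\cos\omega=\frac12(b^2+1-q)$, and so

$$\operatorname{Re}(1-se^{i\omega})^a-kb^a\ge\tfrac\kappa2\,b^{a-1}(b^2+1-q).$$

Integrating against $\|\hat f\|^2$ gives (i).

(ii) The operator $\Pi=(qZ+Z^{-1})/(1+q)$ is a stochastic matrix on $\mathbb Z$ and is self-adjoint on $X$. Its symbol $\sigma(\omega)$ satisfies $b^2=(1+q)(1-\sigma)$. By the binomial series,

$$(1-\sigma)^{a/2}=\sum_{m\ge1}h_m(1-\sigma^m),\qquad h_m\ge0,\qquad \sum_m h_m=1 .$$

Moreover,

$$\langle f-\Pi^mf,f\rangle_X=\tfrac12\sum_{i,j}q^{-i}(\Pi^m)_{ij}\|f_i-f_j\|^2 .$$

Thus $\|f\|_a^2=\sum_{i,j}c_{ij}\|f_i-f_j\|^2$, with coefficients $c_{ij}\ge0$ independent of $f$. This proves (ii). ∎

**Theorem 3.2.** *Let $T\in\mathcal K(\varphi,\Lambda)$, $\alpha=\kappa/(480\Lambda)$ and $q\in[\frac12,1)$. Let $p$ be the zero of $R+\mu(\cdot-u)$, where $\mu=(1-q)^a/\alpha$. Then (5) satisfies*

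$$\|\bar x_n-p\|\le\frac{70}{\kappa\sqrt a}\,q^{n/2}\,\|w-p\|\qquad\forall n\ge0. \tag{6}$$

*Proof.* Put $d=w-p$ and $\ell=\alpha\Lambda=\kappa/480$. For $\tau\in(0,1]$, define a sequence $\xi$ by $\xi_n=d$ for $n\le0$ and

$$(P\xi)_n=-\tau^{n-1}\alpha\big(R(p+\eta_n)-Rp\big)\quad(n\ge1),\qquad \eta=(2Z-Z^2)\xi=\xi-\Delta^2\xi. \tag{7}$$

Here $P=I-\sum_jg_jq^jZ^j$ acts coordinatewise, so (7) is an explicit recursion. For $n\le0$ we have $(P\xi)_n=(1-q)^ad$ and $\eta_n=d$. Also $\eta_1=d$.

Since $(1-q)^a(p-u)=-\alpha Rp$, the choice $\tau=1$ gives $\xi_n=x_n-p$ and $\eta_n=z_{n-1}-p$. Each $\xi_n$ is continuous in $\tau$. It therefore suffices to prove the corresponding estimate for all $\tau<1$ with

$$(1-\tau)(1-s)^{a-1}\le\ell. \tag{8}$$

*Step 1: $\xi\in X$.* Let $\pi_N$ denote truncation to the indices $n\le N$, and note that $\pi_N\xi\in X$. The operators $P$, $P^{-1}$ and $2Z-Z^2$ are causal, with $\|P^{-1}\|\le(1-s)^{-a}$ and $\|2Z-Z^2\|\le5$. Choose $n_0\ge1$ with $5\ell\tau^{n_0}(1-s)^{-a}\le\frac12$. By (7),

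$$\|\pi_N\xi\|_0\le(1-s)^{-a}\|\pi_NP\xi\|_0\le(1-s)^{-a}\|\pi_{n_0}P\xi\|_0+\tfrac12\|\pi_N\xi\|_0 .$$

So $\|\pi_N\xi\|_0$ is bounded in $N$.

*Step 2: the monotonicity estimate.* Let $E=V-I$ and $e_n=E(p+\eta_n)-Ep$. Then $e\in X$ and $\eta_n+e_n=V(p+\eta_n)-Vp$. By (3) and (7), the terms of $\langle P\xi,\eta+e\rangle_X$ with $n\ge1$ are nonpositive. Summing the other terms gives

$$\langle P\xi,\eta+e\rangle_X\le2(1-q)^{a-1}\|d\|^2. \tag{9}$$

The symbol $\delta$ of $\Delta$ satisfies $|\delta|^2\le2b^2$ and $|\delta|^2\le(1+\sqrt2)^2<6$. Hence $|1-\delta^2|^2\le1+8|\delta|^2\le1+16b^2$. It follows that

$$\langle P\xi,\eta\rangle_X\ge\langle P\xi,\xi\rangle_X-2\|\xi\|_{a+2}^2,\qquad \|\eta\|_a^2\le\|\xi\|_a^2+16\|\xi\|_{a+2}^2 .$$

By the Cauchy–Schwarz inequality and Lemma 3.1(ii),

$$|\langle P\xi,e\rangle_X|\le k\|\xi\|_a\|\eta\|_a\le k\|\xi\|_a^2+8\|\xi\|_{a+2}^2 .$$

Put $Y=\|\xi\|_{a+1}$. Combining these bounds with (9) and Lemma 3.1(i), we obtain

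$$\tfrac\kappa2\big(Y^2+(1-q)\|\xi\|_{a-1}^2\big)\le2(1-q)^{a-1}\|d\|^2+10\|\xi\|_{a+2}^2. \tag{10}$$

*Step 3: the error caused by the reflected step.* We have $(\Delta P\xi)_n=0$ for $n\le0$, and $\|(\Delta P\xi)_1\|\le2\|d\|$. For $n\ge2$, (7) gives

$$\|(\Delta P\xi)_n\|\le\ell\|(\Delta\eta)_n\|+(1-\tau)\|(P\xi)_{n-1}\| .$$

Now $s\|\Delta\eta\|_0\le5\|\xi\|_2$ and $\|P\xi\|_0\le(1-s)^{a-1}\|\xi\|_2$. Using (8), we get

$$\|\xi\|_{2a+2}=s\|\Delta P\xi\|_0\le2\|d\|+6\ell\|\xi\|_2 .$$

Furthermore, $\|\xi\|_{a+2}^2\le\|\xi\|_{2a+2}\|\xi\|_2$ and $\|\xi\|_2^2\le2Y^2$. Therefore

$$10\|\xi\|_{a+2}^2\le20\sqrt2\,\|d\|Y+120\ell Y^2\le\tfrac\kappa2Y^2+\tfrac{800}\kappa\|d\|^2 .$$

Substituting in (10) and using $(1-q)^{a-1}\ge1$ yields

$$\|\xi\|_{a-1}^2\le1604\,\kappa^{-2}(1-q)^{a-2}\|d\|^2. \tag{11}$$

*Step 4: averaging.* Let $\bar\xi=(1-q)(I-qZ)^{-1}\xi$. Fourier inversion and the Cauchy–Schwarz inequality give

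$$q^{-n}\|\bar\xi_n\|^2\le(1-q)^2\,\|\xi\|_{a-1}^2\cdot\frac1{2\pi}\int_{-\pi}^\pi b^{-1-a}\,d\omega .$$

From $b^2=(1-s)^2+4s\sin^2(\omega/2)$ we get $b\ge\frac12\max\{1-q,|\omega|\}$. So the last factor is at most $3a^{-1}(1-q)^{-a}$. By (11),

$$q^{-n}\|\bar\xi_n\|^2\le\frac{4812}{a\kappa^2}\,\|d\|^2 .$$

As $\tau\uparrow1$, $\bar\xi_n\to\bar x_n-p$, and (6) follows. ∎

We now remove the regularization. Keep $\alpha=\kappa/(480\Lambda)$, and put

$$\mu_j=\frac{2^{-j}}\alpha,\qquad K=2\ln\frac{420M}{\kappa\sqrt a}.$$

For $j\ge1$, let $S_j(u,w)$ be the point $\bar x_n$ produced by (5) with $q=1-2^{-j/a}$ and $n=\lceil K2^{j/a}\rceil$. By (6), if $p$ is the zero of $R+\mu_j(\cdot-u)$, then

$$\|S_j(u,w)-p\|\le\frac1{6M}\|w-p\|. \tag{12}$$

Given $u\in H$, set $w_0=\hat x_0=u$. Round $m\ge1$ of our method is

$$\begin{cases}w_m=S_m(u,w_{m-1}),\qquad (u_m,v_m)=(u,w_m),\\[2pt] u_j=\frac12(u_{j+1}+v_{j+1}),\quad v_j=S_j(u_j,v_{j+1})\qquad(j=m-1,\dots,1),\\[2pt] \hat x_m=v_1 .\end{cases} \tag{13}$$

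The variables $u_j,v_j$ are local to the round. The second line adapts the recursive regularization of Allen-Zhu [25] and of Lan, Ouyang and Zhang [26]. Its purpose is to avoid a logarithmic loss.

**Theorem 3.3.** *Let $T\in\mathcal K(\varphi,\Lambda)$ with $F(T)\ne\emptyset$, and let $D=\operatorname{dist}(u,F(T))$. Then $\{\hat x_m\}$ converges strongly to the fixed point $x^*$ defined by (4). If $\hat x$ is the last output available after $N$ evaluations of $T$, then*

$$\|\hat x-T\hat x\|\le c(\varphi)\,\frac{\Lambda D}{(N+1)^{1-2\varphi/\pi}},\qquad c(\varphi)=\frac{19200\,M(K+1)}{\kappa}. \tag{14}$$

*Proof.* Let $p_0=u$, let $p_m$ be the zero of $R+\mu_m(\cdot-u)$ for $m\ge1$, and put $\delta_m=\|w_m-p_m\|$. By Lemma 1.2, $p_m\to x^*$, and both $\|p_m-u\|$ and $\|p_m-p_{m-1}\|$ are at most $2MD$. By (12),

$$\delta_m\le\frac{\delta_{m-1}+\|p_m-p_{m-1}\|}{6M},\qquad\delta_0=0 .$$

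Hence $\delta_m\le D/2$ for all $m$, and $\delta_m\to0$.

Fix a round $m$. Let $G_j=R+\mu_j(\cdot-u_j)$, let $r_j$ be its zero, and put $d_j=\|v_j-r_j\|$. Then $r_m=p_m$, $d_m=\delta_m$, and

$$G_j=G_{j+1}+\mu_{j+1}(\cdot-v_{j+1}).$$

Lemma 1.2(i) gives

$$\|r_j-r_{j+1}\|\le\frac M{\mu_j}\|G_jr_{j+1}\|=\frac M2d_{j+1}.$$

By (12), $d_j\le\frac1{6M}(1+\frac M2)d_{j+1}\le\frac14d_{j+1}$. Summing geometric series, we find

$$d_j\le4^{j-m}\delta_m,\qquad\|r_1-r_j\|\le\tfrac{2M}3\,4^{j-m}\delta_m,\qquad\|r_1-v_j\|\le2M4^{j-m}\delta_m .$$

In particular, $\|\hat x_m-p_m\|\le2M\delta_m\to0$. This proves strong convergence.

The equation $G_1r_1=0$ reads

$$-Rr_1=\mu_m(r_1-u)+\sum_{j=2}^m\mu_j(r_1-v_j).$$

Since $\mu_j4^{j-m}=\mu_m2^{j-m}$, we get $\|Rr_1\|\le\mu_m(\|p_m-u\|+5M\delta_m)$. Also $\Lambda d_1\le\Lambda4^{1-m}\delta_m\le\mu_m\delta_m$. Consequently,

$$\|R\hat x_m\|\le\mu_m(2MD+6M\delta_m)\le5MD\mu_m .$$

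The bound $\|R\hat x_m\|\le5MD\mu_m$ also holds for $m=0$, because $\|Ru\|\le\Lambda D$.

The first $m$ rounds use at most $4(K+1)2^{m/a}$ evaluations. If exactly $m$ rounds are complete after $N$ evaluations, then $N+1\le4(K+1)2^{(m+1)/a}$. Thus $2^{-m}\le8(K+1)(N+1)^{-a}$, which gives (14). ∎

**Remark 3.4.** The method needs neither $V$, nor $D$, nor a target accuracy. It computes no inner products, so Definition 1.1 may be verified in any equivalent Hilbert norm.

## 4. Applications

In this section, $A$ and $B$ are maximal monotone, $C:H\to H$ is monotone and $L$-Lipschitz with $L>0$, and $\gamma>0$. Directly from (2),

$$F(T_{\rm FB})=\operatorname{zer}(A+C),\qquad J_{\gamma B}(F(T_{\rm DY}))=\operatorname{zer}(A+B+C).$$

We shall use the following observation. If $\langle x,c\rangle\ge0$ and $\|c\|\le\tan\varphi\,\|x\|$, then

$$\|\cos^2\varphi\,(x+c)-x\|^2\le\cos^4\varphi\,\|c\|^2+\sin^4\varphi\,\|x\|^2\le\sin^2\varphi\,\|x\|^2. \tag{15}$$

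**Proposition 4.1.** *Let $\Lambda=2+\gamma L$.*

(i) *$T_{\rm FB}\in\mathcal K(\varphi,\Lambda)$ with $\varphi=\arctan(\gamma L)$.*

(ii) *If $\gamma L<2$, then $T_{\rm DY}\in\mathcal K(\varphi,\Lambda)$ with $\varphi=2\arctan(\gamma L/2)$.*

*Proof.* Take two points with difference $x$. Let $h$, $c$ and $r$ be the corresponding differences of $J_{\gamma B}$, $\gamma CJ_{\gamma B}$ and $I-T_{\rm DY}$. The assumptions on $B$ and $C$ give

$$\langle h,x-h\rangle\ge0,\qquad\langle h,c\rangle\ge0,\qquad\|c\|\le\gamma L\|h\| .$$

The resolvent $J_{\gamma A}$ has input difference $2h-x-c$ and output difference $h-r$. Since $\|h\|\le\|x\|$ and $\|2h-x\|\le\|x\|$, we get $\|r\|\le\Lambda\|x\|$. Monotonicity of $A$ gives $\langle h-r,h-x-c+r\rangle\ge0$, that is,

$$\langle r,x+c\rangle\ge\|r\|^2+\langle h,c\rangle+\langle h,x-h\rangle\ge0 .$$

So (3) holds for every positive multiple of $I+\gamma CJ_{\gamma B}$.

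(i) Here $B=0$ and $h=x$. By (15), we may take $V=\cos^2\varphi\,(I+\gamma C)$.

(ii) Put $y=x+c$ and $t=\gamma L/2=\tan(\varphi/2)$. From $\langle h,y+x\rangle\ge2\|h\|^2$ we obtain

$$\|y-x\|\le2t\|h\|\le t\|y+x\|.$$

Squaring gives $\cos\varphi\,(\|x\|^2+\|y\|^2)\le2\langle x,y\rangle$. Hence $\|\cos\varphi\,y-x\|^2\le\sin^2\varphi\,\|x\|^2$, and we may take $V=\cos\varphi\,(I+\gamma CJ_{\gamma B})$. ∎

Theorem 3.3 now gives the following result.

**Theorem 4.2.** *Apply (13) with the parameters of Proposition 4.1, and use the notation of Theorem 3.3.*

(i) *Let $T=T_{\rm FB}$ and $\operatorname{zer}(A+C)\neq\emptyset$. For every $\gamma>0$, $\{\hat x_m\}$ converges strongly to a zero of $A+C$, and*

$$\|\hat x-T\hat x\|=O\big(D\,N^{-1+\frac2\pi\arctan(\gamma L)}\big).$$

(ii) *Let $T=T_{\rm DY}$, $\operatorname{zer}(A+B+C)\ne\emptyset$ and $\gamma L<2$. Then $\{J_{\gamma B}\hat x_m\}$ converges strongly to a zero of $A+B+C$, and*

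$$\|\hat x-T\hat x\|=O\big(D\,N^{-1+\frac4\pi\arctan(\gamma L/2)}\big).$$

*The implied constants depend only on $\gamma L$.*

We turn to linearly constrained separable problems, which were proposed as future work in [1]:

$$\min\Big\{\sum_{i=1}^mf_i(x_i):\ \sum_{i=1}^mA_ix_i=c\Big\},\qquad m\ge2.$$

The $f_i$ are proper, convex and lower semicontinuous on Hilbert spaces, and the $A_i$ are bounded linear maps into $H$. Given $\beta>0$, the direct ADMM maps $(y,w_2,\dots,w_m)\in H^m$ to $(y^+,w_2^+,\dots,w_m^+)$, where for $i=1,\dots,m$

$$x_i^+\in\operatorname*{argmin}_x\Big\{f_i(x)+\frac\beta2\Big\|y+\sum_{j<i}w_j^++A_ix+\sum_{j>i}w_j-c\Big\|^2\Big\},\qquad w_i^+=A_ix_i^+,$$

and $y^+=y+\sum_iw_i^+-c$.

Assume that these minima are always attained. Then each $w_i^+$ is unique, and we obtain a mapping $T_{\rm AD}$. Its fixed points are the points $(y,A_2x_2,\dots,A_mx_m)$ for which $(x,\beta y)$ is a KKT pair. Its plain iterates can diverge already for $m=3$ [27].

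**Theorem 4.3.** *Suppose that the subproblems are solvable and a KKT pair exists. Apply (13) to $T_{\rm AD}$ with $\varphi=\frac\pi2-\frac\pi m$ and $\Lambda=4/\sin(\pi/m)$. Then the outputs converge strongly to a fixed point, and the residual after $N$ sweeps is $O(N^{-2/m})$.*

*Proof.* For $X=(y,w_2,\dots,w_m)$ and $X'$ in $H^m$, define

$$[X',X]=\langle y',y\rangle+\sum_{2\le j\le i\le m}\langle w_j',w_i\rangle .$$

The symmetric part of this form is an inner product on $H^m$, with the equivalent norm

$$|X|^2=\|y\|^2+\tfrac12\sum_j\|w_j\|^2+\tfrac12\Big\|\sum_jw_j\Big\|^2 .$$

In this inner product, the form is represented by $I+W$ with $W$ skew-adjoint.

Put $s_j=\sum_{i\ge j}w_i$ for $2\le j\le m$, and $s_1=s_{m+1}=0$. The double sum equals $\sum_{j\in\mathbb Z/m\mathbb Z}\langle s_j'-s_{j+1}',s_j\rangle$. Under the discrete Fourier transform, its symmetric and skew parts have symbols $1-\cos(2\pi l/m)$ and $\pm i\sin(2\pi l/m)$. Therefore $|W|\le\cot(\pi/m)=\tan\varphi$.

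Now let $X$ and $X^+$ denote the differences of two inputs and of their outputs. Write $r=X-X^+=(r_0,r_2,\dots,r_m)$ and $\sigma=\sum_{j\ge2}r_j$. The optimality conditions and the monotonicity of $\partial f_i$ give

$$\Big\langle w_i^+,\,y^++\sum_{j>i}r_j\Big\rangle\le0\qquad(i=1,\dots,m).$$

Add these inequalities and substitute $w_1^+=-r_0-\sum_{i\ge2}w_i^+$. The result is $[r,X^+]+\langle r_0,\sigma\rangle\ge0$. Since $\langle r_0,\sigma\rangle\le|r|^2/\sqrt2$, we get

$$[r,X]\ge|r|^2-\langle r_0,\sigma\rangle\ge\tfrac14|r|^2 .$$

As $|I+W|\le1/\cos\varphi$, this implies $|r|\le\Lambda|X|$. By (15), $T_{\rm AD}\in\mathcal K(\varphi,\Lambda)$ with $V=\cos^2\varphi\,(I+W)$. Theorem 3.3 applies with $a=2/m$. ∎

We do not claim optimality in Theorem 4.3. The block structure is known there, and methods such as Gaussian back substitution [28] make use of it.

## 5. Worst-case examples

A *deterministic algorithm* is given a point $u$ and the parameters of the class. It evaluates $T$ at $N$ points, each an arbitrary function of the earlier answers, and then returns a point. By translation, we take $u=0$.

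Define

$$\mathbb D_\theta=\{\lambda\in\mathbb C:|\lambda-\tfrac12e^{i\theta}|\le\tfrac12\}=\{\lambda:\operatorname{Re}(\lambda e^{-i\theta})\ge|\lambda|^2\},\qquad\Omega_\varphi=\mathbb D_\varphi\cup\mathbb D_{-\varphi}.$$

Our first lemma is a special case of Szegő's Markov inequality at a corner [29]. See [30] for the potential theory of linear iterations.

**Lemma 5.1.** *If $\varphi\in[0,\pi/2)$ and $Q$ is a complex polynomial of degree at most $n\ge1$, then*

$$|Q'(0)|\le12Mn^a\max_{\Omega_\varphi}|Q|.$$

*Proof.* Let $\zeta=\lambda/(\lambda-\cos\varphi)$. For $\lambda\ne0$, we have $\lambda\in\mathbb D_{\pm\varphi}$ if and only if $\operatorname{Re}(e^{\pm i\varphi}/\zeta)\le0$. So $\zeta$ maps the exterior of $\Omega_\varphi$ onto the sector $|\arg\zeta|<a\pi/2$, and sends $\infty$ to $1$.

Thus $\Psi=(1-\zeta^{1/a})/(1+\zeta^{1/a})$ maps the exterior conformally onto the unit disc, with $\Psi(\infty)=0$. By the maximum principle, $|Q\Psi^n|\le\max_{\Omega_\varphi}|Q|$ on the exterior.

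On the circle $|\lambda|=\frac12(2n)^{-a}\cos\varphi$ we have $|\zeta|^{1/a}\le1/(2n)$. At its points outside $\Omega_\varphi$, therefore, $|\Psi|^{-n}\le\big(\frac{2n+1}{2n-1}\big)^n\le3$. Hence $|Q|\le3\max_{\Omega_\varphi}|Q|$ on the whole circle, and Cauchy's estimate finishes the proof. ∎

The second lemma uses Nemirovsky's resisting oracle [31].

**Lemma 5.2.** *Let $\dim H=\infty$ and $\rho,D>0$. Let $\Omega\subset\mathbb C$ be compact, and suppose that $|Q'(0)|\le\Gamma\max_\Omega|Q|$ for all polynomials of degree at most $N+1$. For every deterministic algorithm using $N$ evaluations, there are a probability measure $\sigma$ on $\Omega$ and a real-linear isometry $U:L^2(\sigma;\mathbb C)\to H$ with the following property. On the mapping*

$$Tx=x-\rho\,U\big[\lambda\,(U^*x-D\mathbf 1)\big], \tag{16}$$

*the output has residual at least $\rho D/\Gamma$. Here $\lambda$ is the coordinate function on $\Omega$, and $p=DU\mathbf 1$ is a fixed point of norm $D$.*

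*Proof.* By the Hahn–Banach and Riesz theorems, there is a complex measure $\nu$ with $|\nu|(\Omega)\le\Gamma$ and $Q'(0)=\int Q\,d\nu$ for $\deg Q\le N+1$. With $\sigma=|\nu|/|\nu|(\Omega)$, these polynomials satisfy

$$|Q'(0)|\le\Gamma\|Q\|_{L^2(\sigma)}. \tag{17}$$

The functions $\lambda,\dots,\lambda^N$ are linearly independent in $L^2(\sigma)$. Otherwise, dividing a relation by a suitable power of $\lambda$ would contradict (17). Let $e_1,\dots,e_N$ be their Gram–Schmidt orthonormalization for the real inner product, and let $\mathcal E_n$ be the real span of $e_1,\dots,e_n$.

Let $y_0,\dots,y_{N-1}$ be the queries and $y_N$ the output. When $y_n$ is made, the vectors $f_j=Ue_j$ for $j\le n$ have been chosen. Put

$$h_n=\sum_{j\le n}\langle y_n,f_j\rangle e_j\in\mathcal E_n.$$

If $n<N$, choose a unit vector $f_{n+1}$ orthogonal to $f_1,\dots,f_n,y_0,\dots,y_n$. Answer with $y_n-\rho U[\lambda(h_n-D\mathbf 1)]$. This is defined because $\lambda(h_n-D\mathbf 1)\in\mathcal E_{n+1}$.

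Finally, extend $U$ isometrically by mapping the separable space $\mathcal E_N^\perp$ into the orthogonal complement of all $f_j$ and $y_n$. Then $U^*y_n=h_n$ for all $n\le N$, so every answer agrees with (16).

The residual at $y_N$ is $\rho D\|Q\|_{L^2(\sigma)}$, where $Q=\lambda(1-h_N/D)$. Since $\deg Q\le N+1$ and $Q'(0)=1$, (17) gives the claim. ∎

**Theorem 5.3.** *Let $\dim H=\infty$, $D>0$ and $N\ge0$. For every deterministic algorithm using $N$ evaluations, each class below contains an affine mapping $T$ with $\operatorname{dist}(u,F(T))\le D$ on which the output has at least the stated residual.*

| | Class | $\varphi$ | Lower bound |
|---|---|---|---|
| (i) | $\mathcal K(\varphi,\Lambda)$ | any in $[0,\pi/2)$ | $\frac1{12}\Lambda D\cos\varphi\,(N+1)^{-a}$ |
| (ii) | $T_{\rm FB}$ | $\arctan(\gamma L)$ | $\frac1{12}D\,(N+1)^{-a}$ |
| (iii) | $T_{\rm DY}$, $\gamma L<2$ | $2\arctan(\gamma L/2)$ | $\frac1{12}D\cos\varphi\,(N+1)^{-a}$ |
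| (iv) | $T_{\rm DY}$, $\gamma L>2$ | $2\arctan(\gamma L/2)$ | $D\cos\big(\max\{\varphi/2,\pi-\varphi\}\big)$ |

*In (ii)–(iv), $A$, $B$ and $C$ range over the operators allowed in Section 4. For $T_{\rm DY}$ with $\gamma L=2$, no worst-case bound $O(N^{-t})$ with $t>0$ is possible.*

*Proof.* In (i)–(iii), apply Lemma 5.2 with $\Omega=\Omega_\varphi$ and $\Gamma=12M(N+1)^a$. Choose a Borel function $\theta(\lambda)\in\{\pm\varphi\}$ with $\lambda\in\mathbb D_{\theta(\lambda)}$.

In (iv), let $\Omega$ be the closed disc about $0$ of radius $r_0=\cos(\max\{\varphi/2,\pi-\varphi\})>0$. By Cauchy's estimate, $\Gamma=1/r_0$ is admissible. Every direction is within an angle $\arccos r_0$ of one of $0,\pm\varphi$. So we can choose a Borel function $\theta(\lambda)\in\{0,\pm\varphi\}$ with $\lambda\in\mathbb D_{\theta(\lambda)}$.

It remains to place (16) in each class. We specify the operators as multiplication operators on $L^2(\sigma;\mathbb C)$ and transfer them by $U$. On the orthogonal complement of the range of $U$, the resolvents and $V$ are the identity and $C=0$. We then move the origin to $p$.

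Multiplication by an imaginary function is monotone. Multiplication by a function $j$ with $|j-\frac12|\le\frac12$ is firmly nonexpansive, and hence is a resolvent.

For (i), take $\rho=\Lambda$ and $V=e^{i\theta}\cos\varphi$. Then $|\lambda|\le1$, $|V-1|=\sin\varphi$ and $\operatorname{Re}(\lambda\overline V)\ge0$.

For (ii), take $\rho=M$ and

$$\gamma C=i\tan\theta,\qquad J_{\gamma A}=e^{i\theta}(\cos\theta-\lambda).$$

Then $|\gamma C|=\gamma L$ and $|J_{\gamma A}-\frac12|=|\frac12e^{i\theta}-\lambda|\le\frac12$. Moreover, $T_{\rm FB}=1-M\lambda$.

For (iii) and (iv), take $\rho=1$ and

$$\gamma C=2i\tan\frac\theta2,\qquad J_{\gamma B}=\frac{1+e^{i\theta}}2,\qquad J_{\gamma A}=J_{\gamma B}-\lambda .$$

Then $|\gamma C|\le\gamma L$, and both resolvents lie within $\frac12$ of $\frac12$. Since $(2-\gamma C)J_{\gamma B}-1=1$, we have $T_{\rm DY}=1-\lambda$.

Finally, if $\gamma L=2$, then (iii) applies with every smaller Lipschitz constant. The resulting exponents $a$ are arbitrarily close to $0$. ∎

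Call a scheme *stationary* if it computes $x_{n+1}$ from $x_n,\dots,x_{n-r}$, with $r$ fixed, through a fixed finite list of evaluations of $T$ and affine combinations with constant real coefficients. Examples are the Mann and Ishikawa iterations, iteration (1), and the splitting methods (41)–(43) of [1], all with constant parameters.

**Theorem 5.4.** *Fix a stationary scheme and one of the classes (i)–(iv) of Theorem 5.3, with $\varphi>0$. That class contains a linear mapping $T$ on $\mathbb R^2$ with $F(T)=\{0\}$ such that, for some starting points, the scheme does not converge to $0$.*

*Proof.* By decreasing $L$ in (iv), we may assume $0<\varphi<\pi/2$. The formulas in the preceding proof place $T=1-\rho\lambda$, acting on $\mathbb C=\mathbb R^2$, in the class for every $\lambda\in\Omega_\varphi$.

On this mapping the scheme reads $x_{n+1}=\sum_{j=0}^rc_j(\lambda)x_{n-j}$, where the $c_j$ are polynomials with $\sum_jc_j(0)=1$. Its characteristic polynomial $\chi(t,\lambda)$ is monic in $t$, and $\chi(1,0)=0$. By Puiseux's theorem, there are an integer $m\ge1$ and a function $t(\zeta)$, holomorphic near $0$, with

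$$t(0)=1,\qquad\chi(t(\zeta),\zeta^m)=0.$$

If $t\equiv1$, then nonzero constant sequences are orbits for every $\lambda$, and we are done.

Otherwise, $t(\zeta)=1+c\zeta^l+\cdots$ with $c\ne0$ and $l\ge1$. The angles $\omega\in[0,2\pi)$ with $\operatorname{Re}(ce^{il\omega})>0$ form a set of measure $\pi$. Those with $|\arg e^{im\omega}|<\pi/2+\varphi$ form a set of measure $\pi+2\varphi$. So the two sets meet.

For such an $\omega$ and a small $\epsilon>0$, put $\zeta=\epsilon e^{i\omega}$. Then $\lambda=\zeta^m\in\Omega_\varphi\setminus\{0\}$ and $|t(\zeta)|>1$. The orbit $x_n=t(\zeta)^n$ is unbounded. ∎

## 6. Final remarks

Theorems 3.3 and 5.3 show that, for fixed $\varphi$ and as $\varepsilon\downarrow0$, reaching residual $\varepsilon$ in $\mathcal K(\varphi,\Lambda)$ takes

$$\Theta\big((\Lambda D/\varepsilon)^{\pi/(\pi-2\varphi)}\big)$$

evaluations in the worst case, for deterministic algorithms in infinite dimension.

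For forward–backward splitting, cocoercivity is thus unnecessary at every step size, although no stationary scheme can do without it. The gap from the rate $1/N$, which is available with separate access to $C$ and $J_{\gamma A}$, is unavoidable. At $\gamma L=1$, for example, the optimal order is exactly $N^{-1/2}$.

We have counted evaluations of $T$ only. Iteration (5) stores the iterates of the current run, and our constants are not optimized. We leave open whether randomization changes the exponents, and whether the worst-case Davis–Yin residual can tend to zero when $\gamma L=2$.
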